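# Log-normality and Skewness of Estimated State Values in General Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Tang and Yao argued that state values estimated through the Bellman equation are sums of approximately log-normal path-wise values. Their theorem covers chains in which the agent can only stay or advance, and gives no error bound. We prove log-normality of path-wise values on every transition graph, with an error of optimal order that does not depend on the number of states. Two observations per state suffice. We then turn to the whole state value, with non-negative rewards and a value at most exponentially small in the sample size. We give a necessary and sufficient condition for its estimate to be asymptotically log-normal. We also prove that the estimate is positively skewed whenever its relative error does not vanish.

## 1 Introduction

A reinforcement learning agent ranks policies by their estimated values, so its choices depend on the shape of the distribution of these estimates. Zhang, Tang and Yao [1] observed that this distribution can be strongly skewed. Their main result (Theorem 3.7) says that the estimated value of a long path is approximately log-normal when each state either repeats or leads to the next one. The estimate is then a product of independent factors. Backward transitions, and sums over paths, were treated only heuristically.

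Other analyses of the same estimator address different regimes. Bias and variance approximations [2] and central limit theorems [3, 4, 5] keep the chain fixed while the sample grows. Finite-sample bounds [6, 7] control the size of the error but not its distribution. Limit theorems for random matrix products [8, 9] use a fixed dimension, which here corresponds to jumps of bounded length. The closest rigorous result we know is that of Bérard, Del Moral and Doucet [10]. They prove a log-normal limit for particle estimates of normalising constants, assuming exponential mixing and a horizon proportional to the sample size.

This paper needs neither mixing nor any structure of the transition graph. Suppose that each state is observed about $N$ times, and consider a path of $n$ steps whose probabilities are bounded away from 0 and 1. We show that its estimated value, when positive, is within $C/\sqrt{nN}$ of a log-normal distribution for all $n\ge1$ and $N\ge2$ (Theorem 3.6). This order is optimal. We also compute the parameters for the chains of [1], which reveals a term missing from their location parameter.

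For the whole state value, we show that log-normality holds exactly when the overlap of two independent reward-weighted walks concentrates (Theorem 4.5). This can fail with just two paths. Positive skewness holds whether or not it fails (Theorem 4.6).

## 2 Preliminaries

A fixed policy in a finite MDP gives a Markov chain with states $S$, transition matrix $P=(p_{x,y})$, deterministic rewards $r_{x,y}$ and discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$ and $G=(I-\gamma P)^{-1}$. The value of a state $s$ is $V(s)=\sum_{x,y}G_{s,x}p_{x,y}r_{x,y}$.

As in the experiments of [1], we observe $N_x$ independent transitions from each state $x$, independently across states. A hat means that $P$ is replaced by the empirical matrix $\hat P$. We fix $\kappa\in(0,1/2]$ and assume
$$2\le N\le N_x\le N/\kappa .$$
Positive constants $c,C$ depend only on $\gamma$ and $\kappa$ unless stated otherwise. The Kolmogorov distance is $d_K$, and $\Phi$ is the standard normal distribution function.

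Let $h^x_y\in[0,1]$ be the discounted probability of reaching $x$ from $y$, with $h^x_x=1$, and let $w^x_y=1-\gamma h^x_y\in[1/H,1]$. Neither depends on the row $p_x$ of $P$. Decomposing at the first visit to $x$ and using Cramer's rule gives
$$G_{y,x}=h^x_yG_{x,x},\qquad \frac{\det(I-\gamma P)}{\det(I-\gamma P)_{S\setminus\{x\}}}=\frac1{G_{x,x}}=\langle p_x,w^x\rangle, \tag{1}$$
where a set subscript denotes a principal submatrix. The rows of $G$ sum to at most $H$. By (1), changing one row of $P$ multiplies the determinant by a factor in $[1/H,H]$. Both facts extend to substochastic matrices by adding an absorbing state.

We use two published inequalities. The first refines a method of Chatterjee [11].

**Lemma 2.1** (Lachièze-Rey and Peccati [12, Theorem 4.2]). *Let $X=(X_j)_{j\in J}$ be finitely many independent variables and $X'$ an independent copy. Let $X^A$ be $X$ with the coordinates in $A$ taken from $X'$. Suppose $f(X)$ has mean $\mu$ and variance $\sigma^2\in(0,\infty)$. For $A\subsetneq J$ and $j\notin A$ put*
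$$u_j=f(X)-f(X^{\{j\}}),\qquad v_j^A=f(X^A)-f(X^{A\cup\{j\}}),\qquad q_A=\frac1{\binom{|J|}{|A|}(|J|-|A|)}.$$
*Let $T_A=\sum_{j\notin A}u_jv^A_j$ and $T=\frac12\sum_Aq_AT_A$. Define $T'$ likewise, with $|v_j^A|$ in place of $v_j^A$. Then $d_K(f(X),\mathcal N(\mu,\sigma^2))$ is at most*
$$\frac{\sqrt{\operatorname{Var}T}+\sqrt{\operatorname{Var}T'}}{\sigma^2}+\frac1{4\sigma^4}\sum_A\sum_{j\notin A}q_A\mathbb E\big[|f(X)-\mu|\,u_j^2|v_j^A|\big]+\frac{\sqrt{2\pi}}{16\sigma^3}\sum_j\mathbb E|u_j|^3 .$$

Note that $\sum_{A\not\ni j}q_A=1$ for each $j$.

**Lemma 2.2** (Ehrhard [13]). *Let $\Gamma$ be the standard Gaussian measure on $\mathbb R^d$. For convex Borel sets $A,B$ of positive measure and $0<\lambda<1$,*
$$\Phi^{-1}\big(\Gamma(\lambda A+(1-\lambda)B)\big)\ge\lambda\Phi^{-1}(\Gamma(A))+(1-\lambda)\Phi^{-1}(\Gamma(B)).$$

## 3 Log-normality of Estimated Path-wise Values

We first write a path-wise value as a ratio of determinants. We then bound the effect of changing one or two observations, and deduce log-normality.

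### 3.1 Decomposing into Path-wise Values

**Definition 3.1.** A *path* is a sequence $\eta=(s^1,\dots,s^{n+1})$ in which $s^1,\dots,s^n$ are distinct. A walk $(x_0,\dots,x_t)$ is *represented* by the path obtained by erasing the loops of $(x_0,\dots,x_{t-1})$ in order of appearance and appending $x_t$. The *path-wise value* $V_\eta$ is the sum of $\gamma^{t-1}\prod_{i<t}p_{x_i,x_{i+1}}$ over the walks represented by $\eta$.

Thus $V(s)=\sum_{\eta:\,s^1=s}r_{s^n,s^{n+1}}V_\eta$. Write $p_i=p_{s^i,s^{i+1}}$ for the *forward* probabilities and $U=S\setminus\{s^1,\dots,s^n\}$. The following formula is classical for loop-erased walks [14, Chapter 9].

**Lemma 3.2.** $\displaystyle V_\eta=\gamma^{n-1}\Big(\prod_{i=1}^np_i\Big)\frac{\det(I-\gamma P)_U}{\det(I-\gamma P)}$.

*Proof.* Let $S_i=S\setminus\{s^1,\dots,s^{i-1}\}$. A walk represented by $\eta$ consists, for $i=1,\dots,n$, of a closed walk at $s^i$ inside $S_i$ followed by a forward step. By Cramer's rule, these closed walks have total discounted weight $\det(I-\gamma P)_{S_{i+1}}/\det(I-\gamma P)_{S_i}$. The product telescopes. □

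The *derived chains* of [1] are the special case in which all states of $U$ are absorbing and $s^i$ moves only into $\{s^1,\dots,s^{i+1}\}\cup U$. There $V_\eta$ is their path-wise value. Their theorem concerns the further special case $M_0$, in which $s^i$ either stays or moves forward.

For the rest of this section, assume only that
$$p_i\ge\kappa\ \text{ for all } i,\qquad L:=\sum_{i=1}^n(1-p_i)\ge\kappa. \tag{2}$$
We condition on $\hat V_\eta>0$, that is, on every forward transition having been observed. This is unavoidable, because for fixed $N$ and $p_i=1/2$ the estimate is zero with probability tending to one as $n$ grows. The excluded event has probability at most $ne^{-\kappa N}$, and the rows of $\hat P$ remain independent. Let $f=\ln\hat V_\eta$ have conditional mean $\mu$ and variance $\sigma^2$.

### 3.2 Sensitivity to Observations

By (1) and Lemma 3.2, for $x=s^i$ we have
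$$f=\ln\hat p_i-\ln\langle\hat p_x,\hat w^x\rangle+\text{terms not involving row }x. \tag{3}$$

**Lemma 3.3.** $\sigma^2\ge cL/N$.

*Proof.* Let $B_i$ count the forward observations at $x=s^i$. With the other rows fixed, $e^{-f}$ is proportional to
$$F=\hat w^x_{s^{i+1}}+B_i^{-1}\sum\hat w^x_y\le N_x/B_i,$$
where the sum runs over the non-forward observations $y$. Turning one of them into a forward observation reduces $F$ by at least $1/(HB_i)$. It therefore raises $f$ by at least $1/(HN_x)$.

Given $B_i$, the non-forward observations are i.i.d. with a law that does not depend on $B_i$. Hence the increments of $m\mapsto\mathbb E[f\mid B_i=m]$ are at least $1/(HN_x)$, and
$$\operatorname{Var}\mathbb E[f\mid B_i]\ge\operatorname{Var}B_i/(HN_x)^2 .$$

The position of the first forward observation has a non-increasing mass function on $\{1,\dots,N_x\}$, so its mean is at most $(N_x+1)/2$. Conditioning on this position gives $\operatorname{Var}B_i\ge(N_x-1)p_i(1-p_i)/2$. Finally, independence of the $B_i$ gives $\sigma^2\ge\sum_i\operatorname{Var}\mathbb E[f\mid B_i]$. □

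To apply Lemma 2.1 we need independent coordinates. Give each row $x$ its $N_x$ unconditioned observations. Give each *path row* $s^1,\dots,s^n$ one further coordinate, a *reserve* empirical row drawn from the conditional law. The reserve is used only if none of the observations in that row is forward. This produces exactly the conditional law of $\hat P$. Let $J$ be the set of all coordinates, $J_\eta$ the set of those in path rows, and $x_j$ the row of coordinate $j$.

Take four independent copies $X,X',\tilde X,\tilde X'$. A *mixture* takes each coordinate from one of them. An observation in a path row is *stable* if it is forward in all four copies. A path row $x$ is *bad* if it has fewer than $\kappa^4N_x/2$ stable observations. Define
$$W_j=\begin{cases}N^2&\text{if $j$ is in a bad row},\\0&\text{if $j$ is a stable observation or the reserve, in a path row that is not bad},\\1&\text{otherwise}.\end{cases}$$
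These weights are unchanged when the four copies of any coordinate are permuted. Among mixtures, a coordinate of weight zero has no effect on $\hat P$.

**Lemma 3.4.** *The number $n_{\rm bad}$ of bad rows satisfies $\|n_{\rm bad}\|_2\le CLe^{-cN}$. Moreover $\big\|\sum_{j\in J_\eta}W_j^4\big\|_2\le CNL$.*

*Proof.* An observation at $s^i$ is unstable with probability at most $4(1-p_i)$, and a bad row contains such an observation. A union bound over its position, with Hoeffding's inequality for the other positions, shows that row $s^i$ is bad with probability at most $C(1-p_i)e^{-cN}$.

Let $n_{\rm un}$ count the unstable observations in path rows. Then $\mathbb En_{\rm un}\le CNL$ and $\sum_{J_\eta}W_j^4\le n_{\rm un}+CN^9n_{\rm bad}$. A sum of independent indicators with mean $m$ has second moment at most $m+m^2$. Both claims follow, since $L\ge\kappa$. □

Fix mixtures $z,z',z''$. Let $d_j$ be the decrease of $f(z)$ when $z_j$ is replaced by $z_j'$. For $k\ne j$, let $d_{jk}$ be the decrease of $d_j$ when $z_k$ is replaced by $z_k''$. The next lemma takes the place of a mixing assumption.

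**Lemma 3.5.**

*(a) $|d_j|\le CW_j/N$.*

*(b) $\sum_{j\notin J_\eta}|d_j|\le C\big(1+N^{-1}\sum_{k\in J_\eta}W_k\big)$.*

*(c) $|d_{jk}|\le W_jW_km_{jk}$ for a non-negative matrix $m$ whose row and column sums are at most $C/N$.*

*Proof.* Let $\hat P$ and $\hat G$ be computed from $z$. Changing coordinate $j$ adds $e_{x_j}a_j^\top$ to $\gamma\hat P$, where $\|a_j\|_1\le2W_j/N$. This multiplies $\det(I-\gamma\hat P)$ by
$$\rho_j=1-a_j^\top\hat Ge_{x_j}\in[1/H,H].$$
The same holds for the determinant on $U$, with $\hat G$ replaced by $\hat G^U=((I-\gamma\hat P)_U)^{-1}$ extended by zeros.

(a) Each log-determinant changes by at most $H^2\|a_j\|_1$. In a path row that is not bad, the forward count is at least $cN$ in every mixture. So $\ln\hat p_i$ has first differences $O(1/N)$ and second differences $O(1/N^2)$. In a bad row, any change alters $f$ by at most $\ln N_x+2\ln H\le CN$.

(b) For $x=x_j\in U$ we have $|d_j|\le H|a_j^\top(\hat G-\hat G^U)e_x|$. Splitting walks at their last visit to the path gives
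$$0\le(\hat G-\hat G^U)_{y,x}=\gamma\sum_i\sum_{u\in U}\hat G_{y,s^i}\,\hat p_{s^i,u}\,\hat G^U_{u,x}\le H\sum_i\sum_{u\in U}\hat p_{s^i,u}\hat G^U_{u,x}.$$
Summed over $x$, the right side is at most $H^2(1+\sum_i(1-\hat p_i))$. Now use $\sum_i(1-\hat p_i)\le N^{-1}\sum_{J_\eta}W_k$ and $\sum_{j:\,x_j=x}\|a_j\|_1\le C$.

(c) Let $a_k'$ and $\rho_k'$ describe the replacement of $z_k$ by $z''_k$. Unless $j$ and $k$ lie in the same bad row, the two perturbations add. By the matrix determinant lemma, together they multiply the determinant by
$$\rho_j\rho'_k-(a_j^\top\hat Ge_{x_k})(a_k'^\top\hat Ge_{x_j}).$$
This number and $\rho_j\rho_k'$ are both at least $H^{-2}$. So the second difference of the log-determinant is at most
$$CW_jW_kN^{-2}g_j(x_k)g'_k(x_j),\qquad g_j(y)=|a_j^\top\hat Ge_y|/\|a_j\|_1,$$
in absolute value, where $g_k'$ is defined from $a'_k$ and $0/0=0$.

Both $g_j$ and $g'_k$ sum to at most $H$ over $S$, and each state has at most $CN$ coordinates. Hence the matrix $N^{-2}g_j(x_k)g_k'(x_j)$ has row and column sums at most $C/N$. The determinant on $U$ gives a second such matrix. Adding $CN^{-2}\mathbf 1\{x_j=x_k\}$ covers the terms $\ln\hat p_i$ and the pairs within one bad row. □

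### 3.3 Log-normality and Its Parameters

**Theorem 3.6.** *In every finite Markov chain, for every path satisfying (2) and every $N\ge2$, conditionally on $\hat V_\eta>0$,*
$$c\,\frac LN\le\sigma^2\le C\,\frac LN,\qquad d_K\big(\hat V_\eta,\ \ln\mathcal N(\mu,\sigma^2)\big)\le\frac C{\sqrt{NL}} .$$
*In particular, the error is at most $C/\sqrt{nN}$ when $\kappa\le p_i\le1-\kappa$ for all $i$.*

*Proof.* We use the notation of Lemma 2.1 and put $\Theta=\sum_jW_j^2u_j^2$. By Lemma 3.5(a,b) and Lemma 3.4,
$$\Theta\le\frac CN\Big(1+\frac1N\sum_{J_\eta}W_j^4\Big),\qquad\|\Theta\|_2\le\frac{CL}N .$$
The Efron–Stein inequality gives $\sigma^2\le\mathbb E\Theta/2$. With Lemma 3.3 this proves the variance bounds.

Since $|u_j|,|v_j^A|\le CW_j/N$, Cauchy–Schwarz bounds the last two terms of Lemma 2.1 by $C\|\Theta\|_2/(N\sigma^3)\le C/\sqrt{NL}$.

For the first term, fix $A$ and write $v_j=v_j^A$. Let a superscript $k$ mean that $(X_k,X_k')$ is replaced by $(\tilde X_k,\tilde X_k')$. Then
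$$|T_A-T_A^k|\le\sum_{j\notin A}|u_j-u_j^k||v_j|+\sum_{j\notin A}|v_j-v_j^k||u_j^k| .$$
These two sums have the same law. To see this, exchange the $k$-th pair with its replacement, and then exchange the primed and unprimed copies on $A$.

Lemma 3.5(c) with $(z,z',z'')=(X,X',\tilde X)$ gives $|u_j-u_j^k|\le W_jW_km_{jk}$, where $m$ does not depend on $A$. By part (a), this extends to $j=k$ on setting $m_{kk}=C/N$. Efron–Stein and Cauchy–Schwarz now give
$$\operatorname{Var}T_A\le2\sum_k\mathbb E\Big(\sum_{j\notin A}m_{jk}W_jW_k|v_j|\Big)^2\le\frac CN\sum_{j\notin A}\mathbb E\sum_km_{jk}W_k^2W_j^2v_j^2 .$$

If $k$ is outside the bad rows, then $W_k\le1$. In all cases $W_k^2W_j^2v_j^2\le CN^{10}$. Also $W_jv_j$ and $W_ju_j$ have the same law. Therefore $\operatorname{Var}T_A\le\sum_{j\notin A}\theta_j$, where
$$\theta_j=CN^{-2}\,\mathbb E[W_j^2u_j^2]+CN^9\,\mathbb E\sum_{k\text{ in bad rows}}m_{jk}.$$
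These numbers do not depend on $A$, and their sum satisfies
$$\theta:=\sum_j\theta_j\le CN^{-2}\mathbb E\Theta+CN^9\mathbb En_{\rm bad}\le CL/N^3 .$$
Grouping the sets $A$ by $l=|J|-|A|$ and using Jensen's inequality, as in [11], we obtain
$$\sqrt{\operatorname{Var}T}\le\frac12\sum_{l=1}^{|J|}\frac1l\sqrt{\frac{l\theta}{|J|}}\le\sqrt\theta .$$
The same argument applies to $T'$. So the first term is at most $2\sqrt\theta/\sigma^2\le C/\sqrt{NL}$. Exponentiation preserves $d_K$, which completes the proof. □

For derived chains the parameters can be made explicit. Let $\operatorname{Var}_i$ denote variance over $y\sim p_{s^i}$, and put
$$\xi_i(y)=\frac{\mathbf 1\{y=s^{i+1}\}}{p_i},\qquad\chi_i(y)=\frac{w^{s^i}_y}{\langle p_{s^i},w^{s^i}\rangle}=G_{s^i,s^i}-\gamma G_{y,s^i},$$
$$\tau^2=\sum_i\frac{\operatorname{Var}_i(\xi_i-\chi_i)}{N_{s^i}},\qquad b=\sum_i\frac{\operatorname{Var}_i\xi_i-\operatorname{Var}_i\chi_i}{2N_{s^i}} .$$

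**Proposition 3.7.** *In a derived chain with $\kappa\le p_i\le1-\kappa$ for all $i$,*
$$|\mu-\ln V_\eta+b|\le CnN^{-3/2},\qquad|\sigma-\tau|\le C\sqrt n/N .$$
*Consequently, with or without the conditioning,*
$$d_K\big(\hat V_\eta,\ \ln\mathcal N(\ln V_\eta-b,\tau^2)\big)\le C\big(N^{-1/2}+\sqrt n/N\big).$$

*Proof.* In this proof, let $\hat h$ and $\hat w$ be computed with an arbitrary fixed set of rows estimated and the others exact. Put $\epsilon_z=\langle\hat p_z-p_z,h^x\rangle$. The resolvent identity and (1) give $|\hat h^x_y-h^x_y|\le H\sum_z\hat h^z_y|\epsilon_z|$. Here $\sum_z\hat h^z_y\le H$, the variable $\hat h^z_y$ is independent of $\epsilon_z$, and $\mathbb E\epsilon_z^2\le C/N$. By Cauchy–Schwarz,
$$\mathbb E(\hat h^x_y-h^x_y)^2\le C/N. \tag{4}$$

For $x=s^i$, let $\alpha,\beta,\hat\beta$ be the inner products of $\hat p_x-p_x$ with $\xi_i$, $\chi_i$ and $\hat w^x/\langle p_x,\hat w^x\rangle$, respectively. By (4) and independence of rows, $\|\hat\beta-\beta\|_2\le C/N$.

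By (3), replacing the exact row $x$ by its estimate adds to $f$ the amount
$$\ln(1+\alpha)-\ln(1+\hat\beta)=\alpha-\hat\beta-\tfrac12(\alpha^2-\hat\beta^2)+O_{L^2}(N^{-3/2}). \tag{5}$$
The expansion is valid because $1+\hat\beta\ge1/H$, $1+\alpha\ge1/N_x$ and $\Pr(\alpha<-1/2)\le Ce^{-cN}$. Conditioning row $x$ changes the first two moments of $\alpha,\beta,\hat\beta$ by $O(e^{-cN})$. So (5) has mean $-(\operatorname{Var}_i\xi_i-\operatorname{Var}_i\chi_i)/(2N_x)+O(N^{-3/2})$. Replacing the rows one at a time proves the bound on $\mu$.

Next reveal the rows in order. By (5), the $i$-th martingale increment of $f$ is $\alpha-\beta+O_{L^2}(1/N)$. Its $L^2$ norm is thus $(\operatorname{Var}_i(\xi_i-\chi_i)/N_x)^{1/2}+O(1/N)$, which proves the bound on $\sigma$.

The last claim follows from Theorem 3.6 by comparing two normal laws. It is trivial for $n>N^2$. For $n\le N^2$, removing the conditioning costs at most $N^2e^{-\kappa N}$. □

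## 4 Log-normality and Skewness of Estimated State Values

We now consider the whole value $V=V(s)$ along a sequence of chains with $N\to\infty$. The size and graph of these chains are arbitrary. We assume, for a fixed $K$, that
$$r_{x,y}\in[0,1],\qquad p_{x,y}\in\{0\}\cup[\kappa,1],\qquad V\ge e^{-KN}. \tag{6}$$
The last condition holds for some $K$ if a unit reward can be reached in $O(N)$ steps. This includes the scale at which $\sigma$ in Theorem 3.6 is of order one. Constants may now also depend on $K$.

### 4.1 Reduction to a Gaussian Model

**Definition 4.1.** A walk $\omega=(x_0=s,\dots,x_t)$ of length $|\omega|=t\ge1$ has *weight* $\gamma^{t-1}r_{x_{t-1},x_t}\prod_{i<t}p_{x_i,x_{i+1}}$. Dividing the weights by $V$ gives a probability measure $\mathbb Q$ on walks. Let $n_{x,y}$ count the transitions of $\omega$ from $x$ to $y$, and let $\ell_x=\sum_yn_{x,y}$. Over the pairs with $p_{x,y}>0$, define
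$$\phi(\omega)=\Big(\frac{n_{x,y}-\ell_xp_{x,y}}{\sqrt{N_xp_{x,y}}}\Big)_{x,y},\qquad a(\omega)=\sum_{x,y}\frac{n_{x,y}(1-p_{x,y})}{2N_xp_{x,y}} .$$
The *overlap* is $R=\langle\phi(\omega),\phi(\omega')\rangle$, where $\omega,\omega'$ are independent with law $\mathbb Q$.

The law of $R$ depends only on the true chain and the sample sizes. Let $\bar\phi=\mathbb E_{\mathbb Q}\phi$. Since $\mathbb E_{\mathbb Q}n_{x,y}=G_{s,x}p_{x,y}(r_{x,y}+\gamma V(y))/V$, the mean overlap is
$$\tau^2:=\mathbb ER=|\bar\phi|^2=\frac1{V^2}\sum_x\frac{G_{s,x}^2}{N_x}\operatorname{Var}_{y\sim p_x}\big(r_{x,y}+\gamma V(y)\big).$$
This is the delta-method variance of $\hat V/V$, and it agrees with the earlier $\tau^2$ on derived chains.

Let $M=\lceil(K+1)/\ln(1/\gamma)\rceil$. For $D\ge1$ define the finite set
$$\Omega_D=\Big\{\omega:\ |\omega|\le MN,\ \sum_x\ell_x^3\le DN\Big\}.$$
On this set, $0\le a\le C$ and $|\phi|^2\le CD$. With the convention $0^0=1$, put
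$$Y(\omega)=\prod_{x,y}(\hat p_{x,y}/p_{x,y})^{n_{x,y}},\qquad\bar Y=\mathbb E_{\mathbb Q}Y=\hat V/V,\qquad\bar Y_D=\mathbb E_{\mathbb Q}[Y;\Omega_D].$$

**Lemma 4.2.** *We have $\mathbb Q(\Omega_D^c)\le C/D+He^{-N}$ and $\mathbb E|R|^3\le C$. Moreover, for every possible data set,*
$$0\le\bar Y-\bar Y_D\le(C/D)\bar Y+He^{-N}. \tag{7}$$

*Proof.* Under any transition matrix, the walks longer than $t$ have total weight at most $H\gamma^t$. For $t=MN$ this is at most $He^{-N}V$.

For $u<|\omega|$, let $\lambda_u$ count the visits to $x_u$ at times $u,\dots,|\omega|-1$. Set $\lambda_u=0$ otherwise. The walks from $x$ that return to $x$ at least $k$ times before their last step have total weight $(1-1/G_{x,x})^kV(x)\le\gamma^kV(x)$. Hence $\mathbb E_{\mathbb Q}\lambda_u^3\le C\,\mathbb Q(|\omega|>u)$.

Since $\sum_x\ell_x^3\le\sum_u\lambda_u^3$, Markov's inequality shows that the walks with $|\omega|\le MN$ and $\sum_x\ell_x^3>DN$ carry at most a fraction $C/D$ of the total weight. This argument is valid for every transition matrix. Applied to $P$ it gives the first claim, and applied to $\hat P$ it gives (7).

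Finally, $|\phi|^2\le CN^{-1}\sum_u\lambda_u^2$. By Minkowski's inequality its $L^{3/2}(\mathbb Q)$ norm is at most $CN^{-1}\sum_u\mathbb Q(|\omega|>u)^{2/3}\le C$. Thus $\mathbb E|R|^3\le(\mathbb E_{\mathbb Q}|\phi|^3)^2\le C$. □

The formulas for $Y,\phi,a$ make sense for any non-negative real array $(n_{x,y})$, and $\phi$ and $a$ are linear in the array.

**Lemma 4.3.** *For fixed $D$, uniformly over arrays with at most $DN$ non-zero rows and $\sum_x\ell_x^3\le DN$,*
$$\mathbb EY=\exp\big(\tfrac12|\phi|^2-a+O_D(N^{-1/2})\big).$$

*Proof.* Fix a non-zero row $x$. Write $\delta_y=\hat p_{x,y}/p_{x,y}-1$ and $\delta=\max_y|\delta_y|$. The row has at most $1/\kappa$ entries, so $\Pr(\delta>t)\le Ce^{-cNt^2}$. Also $\ell_x\le(DN)^{1/3}\le\sqrt N$ for large $N$.

The factor of $Y$ from this row is at most $\kappa^{-\ell_x}$, so the event $\delta>1/2$ contributes $O(e^{-cN})$ to its mean. Outside this event the factor equals
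$$1+\sum_yn_{x,y}\delta_y-\frac12\sum_yn_{x,y}\delta_y^2+\frac12\Big(\sum_yn_{x,y}\delta_y\Big)^2+O\big((1+\ell_x)^3\delta^3e^{2\ell_x\delta}\big).$$
We have $\mathbb E\delta_y=0$ and $\mathbb E\delta_y\delta_z=(\mathbf 1\{y=z\}/p_{x,y}-1)/N_x$. So the mean of the factor is $1+t_x+O((1+\ell_x)^3N^{-3/2})$, where $t_x$ is the contribution of row $x$ to $\frac12|\phi|^2-a$.

Since $t_x=O((1+\ell_x)^2/N)=o(1)$, the logarithm of this mean is $t_x$ with an error of the same order. Summing over the independent rows proves the lemma. □

Let $g$ be a standard Gaussian vector with the same index set as $\phi$. Let $\nu_D$ be the probability measure on $\Omega_D$ proportional to $e^{|\phi|^2/2-a}\,\mathbb Q$. Define
$$Z=\frac{\hat V}{\mathbb E\hat V},\qquad Z_D=\int e^{\langle\phi,g\rangle-|\phi|^2/2}\,d\nu_D .$$
The variable $Z_D$ is a finite Gaussian multiplicative chaos in the sense of Kahane [15].

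**Lemma 4.4.** *Each moment of $Z$ is bounded as $N\to\infty$. If $\psi$ is Lipschitz or a monomial, then*
$$\lim_{D\to\infty}\limsup_{N\to\infty}|\mathbb E\psi(Z)-\mathbb E\psi(Z_D)|=0 .$$
*For each large $D$ and all large $N$, we have $c\le d\nu_D/d\mathbb Q\le C_D$ on $\Omega_D$, with $c$ independent of $D$.*

*Proof.* Put $Y^*(\omega)=e^{\langle\phi(\omega),g\rangle-a(\omega)}$ and $\bar Y_D^*=\mathbb E_{\mathbb Q}[Y^*;\Omega_D]$, so that $Z_D=\bar Y^*_D/\mathbb E\bar Y^*_D$. For fixed $t_1,\dots,t_k>0$, Lemma 4.3 with a larger $D$ gives
$$\mathbb E\prod_iY(\omega_i)^{t_i}=(1+o(1))\,\mathbb E\prod_iY^*(\omega_i)^{t_i} \tag{8}$$
uniformly on $\Omega_D^k$. Hence the moments of $\bar Y_D$ and $\bar Y_D^*$ are bounded and differ by $o(1)$.

Next take any sequence of tuples in $\Omega_D^k$. Pass to a subsequence along which the numbers $a(\omega_i)$ and $\langle\phi(\omega_i),\phi(\omega_j)\rangle$ converge. Under the law tilted by $\prod_iY(\omega_i)$, equation (8) gives convergence of the moment generating function of $(\ln Y(\omega_i))_i$ near the origin. Undo the tilt against test functions with compact support in $(0,\infty)^k$. This shows that $(Y(\omega_i))_i$ and $(Y^*(\omega_i))_i$ have the same limit law. Their second moments are bounded, so expectations of a fixed Lipschitz function differ by $o(1)$, uniformly over tuples.

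Now draw $\omega_1,\dots,\omega_k$ independently from $\mathbb Q$. The average of $Y(\omega_i)\mathbf 1\{\omega_i\in\Omega_D\}$ is within $C_D/\sqrt k$ of $\bar Y_D$ in $L^2$, and likewise for $Y^*$. Letting $N$ and then $k$ grow gives $\mathbb E\psi(\bar Y_D)-\mathbb E\psi(\bar Y^*_D)\to0$ for Lipschitz $\psi$.

For a large fixed $D_0$, (7) gives $\bar Y\le2\bar Y_{D_0}+2He^{-N}$. So the moments of $\bar Y$ are bounded, and (7) then gives $\|\bar Y-\bar Y_D\|_k\le C_k/D+o(1)$. For each large $D$ and all large $N$,
$$c\le e^{-C}\mathbb Q(\Omega_D)\le\mathbb E\bar Y_D^*\le\mathbb E\bar Y+o(1)\le C .$$
We may therefore divide by the means, which proves the first two claims. The third follows from $d\nu_D/d\mathbb Q=e^{|\phi|^2/2-a}/\mathbb E\bar Y_D^*$. □

### 4.2 A Criterion for Log-normality

By Lemma 4.4, every subsequence has a further subsequence along which $Z$ converges in law, together with all its moments. We count the constant 1 as log-normal with scale zero.

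**Theorem 4.5.** *Assume (6), and suppose that $\hat V/\mathbb E\hat V$ converges in law to $Z_\infty$. Then*
$$\mathbb EZ_\infty^3\ge(\mathbb EZ_\infty^2)^3, \tag{9}$$
*and the following are equivalent:*

*(i) $Z_\infty$ is log-normal;*

*(ii) equality holds in (9);*

*(iii) $\operatorname{Var}R\to0$.*

*In that case $\tau$ converges to some $\tau_\infty$, and $Z_\infty\sim\ln\mathcal N(-\tau_\infty^2/2,\tau_\infty^2)$.*

*Proof.* The kernel $e^R$ defines a positive semidefinite operator $\mathcal K$ on $L^2(\nu_D)$. Gaussian integration gives $\mathbb EZ_D^2=\langle1,\mathcal K1\rangle=:\rho$ and $\mathbb EZ_D^3=\operatorname{tr}\mathcal K^3$. Split the space into the constants and their orthogonal complement, and write
$$\mathcal K=\begin{pmatrix}\rho&v^\top\\v&B\end{pmatrix},\qquad B\succeq0,\quad\rho\ge1 .$$
Then
$$\mathbb EZ_D^3-(\mathbb EZ_D^2)^3=3\rho|v|^2+3v^\top Bv+\operatorname{tr}B^3\ge0. \tag{10}$$
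Lemma 4.4 now gives (9).

(i)⇒(ii). A log-normal variable with mean one and scale $\sigma$ has second moment $e^{\sigma^2}$ and third moment $e^{3\sigma^2}$.

(ii)⇒(iii). This step adapts the spectral argument for quasi-random graphs [16]. Let $\rho_\infty=\mathbb EZ_\infty^2$, and let $\varepsilon_{N,D}$ be the operator norm of the kernel $e^R-\rho_\infty$ on $L^2(\nu_D)$. It is at most $|\rho-\rho_\infty|+|v|+\|B\|$. By (10) and Lemma 4.4, $\lim_D\limsup_N\varepsilon_{N,D}=0$.

Fix $D'\le D$ and restrict this kernel to $\Omega_{D'}^2$. The restriction has operator norm at most $\varepsilon_{N,D}$. It is a difference of two positive semidefinite kernels, so its trace norm is at most $e^{CD'}+\rho_\infty$. Its squared Hilbert–Schmidt norm is at most the product of these two norms. Since $\nu_D\ge c\,\mathbb Q$ on $\Omega_D$,
$$c^2\,\mathbb E_{\mathbb Q\otimes\mathbb Q}\big[(e^R-\rho_\infty)^2;\ \Omega_{D'}^2\big]\le(e^{CD'}+\rho_\infty)\,\varepsilon_{N,D}.$$
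Let $N$, then $D$, then $D'$ tend to infinity. By Lemma 4.2, $R\to\ln\rho_\infty$ in probability, and the bound on $\mathbb E|R|^3$ gives (iii).

(iii)⇒(i). Both $R-\tau^2$ and its conditional mean $\langle\phi(\omega),\bar\phi\rangle-\tau^2$ tend to zero in probability. For fixed large $D$, these quantities and $d\nu_D/d\mathbb Q$ are bounded on $\Omega_D$. Hence
$$\mathbb E\big(Z_D-e^{\langle\bar\phi,g\rangle-\tau^2/2}\big)^2=\iint e^R\,d\nu_D\,d\nu_D-2\int e^{\langle\phi,\bar\phi\rangle}d\nu_D+e^{\tau^2}\to0 .$$
Lemma 4.4 gives $e^{\tau^2}\to\mathbb EZ_\infty^2$ and the stated limit law. □

Among the possible limits with a given variance, the log-normal is thus the unique one with the smallest third moment.

### 4.3 Direction of Skewness

In [1], positive skewness means that the mean exceeds the median. The next result establishes this without log-normality. Its use of Ehrhard's inequality follows Kwapień's comparison of the mean and median of a convex Gaussian functional [17].

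**Theorem 4.6.** *For every $\tau_0>0$ there are $\varepsilon>0$ and $N_0$, depending only on $\gamma,\kappa,K,\tau_0$, with the following property. Every chain satisfying (6) with $N\ge N_0$ and $\tau\ge\tau_0$ has*
$$\Pr(\hat V<\mathbb E\hat V)\ge\tfrac12+\varepsilon .$$

*Proof.* Otherwise there is a sequence of chains with $N\to\infty$, $\tau\ge\tau_0$ and $\limsup\Pr(Z<1)\le1/2$. We may assume that $Z$ converges in law to $Z_\infty$. This limit is not constant, since Theorem 4.5 would then give $\tau\to0$. By Lemma 4.4 and a diagonal argument, $Z_{D_N}$ has the same limit for some $D_N\to\infty$.

Let $q_N(t)$ be the quantile of $Z_{D_N}$ at level $\Phi(t)$. The function $g\mapsto\ln Z_{D_N}$ is convex. Lemma 2.2, applied to its sublevel sets, shows that $\ln q_N$ is convex.

The functions $q_N$ are therefore convex, and they converge on a dense set by convergence in law. So they converge everywhere to a finite, continuous, non-decreasing function $q$. We have $Z_\infty\overset d=q(\zeta)$ for $\zeta\sim\mathcal N(0,1)$, and $q(0)^2\le q(t)q(-t)$ for all $t$. Thus
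$$q(0)\le\mathbb E\sqrt{q(\zeta)q(-\zeta)}<\mathbb E\,\frac{q(\zeta)+q(-\zeta)}2=1 .$$
The middle inequality is strict because $q$ is monotone and not constant. By continuity, $q(t)<1$ for some $t>0$. Hence $\liminf\Pr(Z<1)\ge\Pr(Z_\infty<1)>1/2$, a contradiction. □

## 5 Examples

**The location parameter in $M_0$.** With $\pi_i=1-\gamma+\gamma p_i$, the parameters of Proposition 3.7 are
$$\tau^2=\sum_i\frac{(1-\gamma)^2(1-p_i)}{N_{s^i}\,p_i\,\pi_i^2},\qquad b=\frac{\tau^2}2+\sum_i\frac{\gamma(1-\gamma)(1-p_i)}{N_{s^i}\,\pi_i^2}.$$
The delta-method formulas of [1] give the location $\ln V_\eta-\tau^2/2$ to leading order. They omit the last sum, which does not vanish when $n$ is proportional to $N$. The probability of underestimating the true value has leading term $\Phi(b/\tau)$ rather than $\Phi(\tau/2)$. For 19 steps with $p_i=0.1$, $\gamma=0.9$ and 200 observations per state, these are about 0.75 and 0.60.

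**Optimality of the rate.** The order in Theorem 3.6 is attained already in $M_0$.

**Proposition 5.1.** *In $M_0$ with $p_i=1/2$ and $N_x=N$, the distance in Theorem 3.6 is at least $c/\sqrt{nN}$ for all $n\ge1$ and $N\ge N_0(\gamma)$.*

*Proof.* Up to a constant, $f$ is a sum of the i.i.d. variables $\psi(\hat p_i)$, where $\psi(p)=\ln p-\ln(1-\gamma+\gamma p)$. Couple the standardised summand $\xi$ with the standardised unconditioned binomial $\zeta$, which is symmetric. Taylor expansion gives, in every fixed $L^k$,
$$\xi=\zeta-\alpha N^{-1/2}(\zeta^2-1)+O(1/N),\qquad\alpha=-\frac{\psi''(1/2)}{4\psi'(1/2)}>0 .$$
So $\mathbb E\xi^3=-6\alpha N^{-1/2}+O(1/N)$. The function $\sin x-x+x^3/6$ is odd and has derivative $O(x^4)$. Comparing its values at $u\xi$ and $u\zeta$ gives
$$\mathbb E\sin(u\xi)=u^3N^{-1/2}\big(\alpha+O(u^2+N^{-1/2})\big).$$
Also $\mathbb E\cos(u\xi)\ge1-u^2/2$. Raising the characteristic function at $u=t/\sqrt n$ to the $n$-th power, we find for a small fixed $t_0$ that
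$$\mathbb E\sin\big(t(f-\mu)/\sigma\big)\ge ct^3/\sqrt{nN},\qquad0<t\le t_0 .$$
Integrate this against a smooth non-negative bump function supported in $(0,t_0)$. The result is a fixed odd Schwartz function $F$ with $\mathbb EF((f-\mu)/\sigma)\ge c/\sqrt{nN}$. Since $F$ has Gaussian mean zero, the left side is at most $\|F'\|_1$ times the Kolmogorov distance. □

**Many paths, log-normal value.** Place $O(N)$ blocks of bounded size in series. Each block is entered through a single state and never re-entered, and the only reward is earned on leaving the last block. Assume (6). Under $\mathbb Q$, the parts of a walk in different blocks are independent, and the visit counts have geometric tails. So $R$ is a sum of $O(N)$ independent terms of variance $O(N^{-2})$. Every limit is therefore log-normal, although there may be exponentially many paths.

**Two paths, no log-normal limit.** Let the start state lead with equal probability to two disjoint copies of $M_0$. Give each copy $N$ steps, $p_i=1/2$ and a final unit reward, and take $N_x=N$. If two walks take different branches, then $R=-1/N$. If they take the same branch, then $R$ has conditional mean $1/N+\tau_*^2$, where $\tau_*=(1-\gamma)/(1-\gamma/2)$. Hence $\operatorname{Var}R\ge\tau_*^4/4$, and no limit of $\hat V/\mathbb E\hat V$ is log-normal. Theorem 4.6 still gives positive skewness, since $\tau^2=\tau_*^2/2$.

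## 6 Conclusion and Future Work

Estimated path-wise values are approximately log-normal on every transition graph, with optimal error $1/\sqrt{nN}$. Under (6), whole state values are asymptotically log-normal exactly when the overlap concentrates, and they are positively skewed whenever their relative error stays bounded away from zero.

Our constants depend on $\gamma$ and $\kappa$, and the observations are independent rather than collected along one trajectory. The results of Section 4 come without a rate, and do not cover rewards of both signs or values smaller than $e^{-KN}$ for every fixed $K$. Rewards of both signs are a natural next case, since [1] proposes balancing them as a countermeasure to skewness.
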